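# Sharp Identification of Marginal Treatment Effects With Discrete Instruments and Misreported Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the sharp identified set for the marginal treatment effect ($MTE$) when the instrument takes finitely many values, a binary treatment is misreported at a given rate, and the marginal treatment responses are Lipschitz. The characterization holds for every integrable outcome. It reduces to finitely many explicit inequalities for binary outcomes, and for continuous outcomes that satisfy an observable density bound. Closed-form bounds that improve on the existing ones are also derived.

## 1 Introduction

This paper finds the sharp identified set for the $MTE$ in the model of Acerenza (2024). In that model the instrument is discrete, misreporting may depend on the potential outcomes and on the resistance to treatment, and the marginal treatment responses have a known Lipschitz constant. Theorem 1 of that paper bounds the $MTE$ using a difference of mean outcomes and two reported participation rates. Its author notes that the construction is not sharp, pointwise or functionally, even when reports are correct.

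We obtain three results in the same model.

First, Theorem 1 describes all propensity scores and response functions that are compatible with the full distribution of the data. It allows any finite instrument, any integrable outcome and any misreporting rate.

Second, Theorem 2 makes this description explicit for all binary outcomes, and for continuous outcomes whose densities are not too concentrated relative to the Lipschitz constant. The constant in the density condition is best possible. Under that condition, sharp pointwise bounds come from a finite-dimensional program (Corollary 1).

Third, Theorem 3 gives closed-form bounds that are never wider than the earlier ones, once an error in one case of the earlier statement is repaired. With a binary instrument, they exhaust the information in the moments that the earlier bounds use.

The gain from sharpness can be arbitrarily large. In Example 2 the earlier interval always contains $[1/2,1]$, while the sharp set shrinks to a point as the misreporting rate goes to zero.

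### Related literature

*Instrumental variables with a misreported treatment*

Ura (2018) bounds the local average treatment effect ($LATE$) by showing that a total variation distance is a lower bound on the share of compliers. Tommasi and Zhang (2024) treat multivalued instruments. Ban, Kédagni and Acerenza (2026) study the reporting model used here. They obtain the sharp $LATE$ set for a binary instrument and an unrestricted misreporting rate, and outer bounds on the $MTE$ for a continuous instrument. Our analysis of the propensity scores starts from their differencing argument. Possebom (2021) bounds the $MTE$ with a continuous instrument that may affect misreporting. To our knowledge, no sharp characterization was available for the $MTE$ with a discrete instrument and Lipschitz responses.

*Marginal treatment effects with a correctly reported treatment*

The $MTE$ framework is that of Heckman and Vytlacil (2005). With discrete instruments, Brinch, Mogstad and Wiswall (2017) use functional forms, and Mogstad, Santos and Torgovitsky (2018) use linear programs based on conditional means. Marx (2024), Han and Yang (2024) and Tan, Blanchet and Syrgkanis (2026) use the whole outcome distribution.

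The closest of these to our work is Marx (2024), who characterizes the $MTE$ function through the convex order. Misreporting adds two difficulties to his setting. The sizes and outcome distributions of the compliance groups are unknown, and the two response functions can no longer be treated separately. The use of Lipschitz conditions for identification follows Kim, Kwon, Kwon and Lee (2018). Trimming bounds go back to Horowitz and Manski (1995) and Lee (2009).

### Outline of the paper

Section 2 presents the model and the existing bounds. Section 3 derives the identification results. Section 4 evaluates the closed-form bounds for food stamps, and Section 5 concludes. The appendix proves one lemma and gives a computational result.

## 2 Analytical Framework

The model is

$$Y=Y_1D+Y_0(1-D),\qquad D=1\{V\le p(Z)\},\qquad D^*=D(1-\varepsilon)+(1-D)\varepsilon. \tag{1}$$

We observe $(Y,D^*,Z)$. The instrument takes the values $z_0,\dots,z_K$, each with positive probability, and $p_k=p(z_k)$. The binary variable $\varepsilon$ indicates misreporting, and $\alpha=P(\varepsilon=1)$ is given.

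The potential outcomes are integrable and lie in a known closed set $\mathcal Y\subseteq\mathbb R$, which may be $\mathbb R$ itself. Its convex hull is $J$. The marginal treatment responses are $m_d(v)=E[Y_d\mid V=v]$.

**Assumption 1 (Random assignment).** $Z$ is independent of $(Y_d,V,\varepsilon)$ for $d=0,1$, and $V$ is uniform on $[0,1]$.

**Assumption 2 (Relevance).** $0<p_0<\dots<p_K<1$.

**Assumption 3 (Smoothness).** $m_0$ and $m_1$ are $b$-Lipschitz on $[0,1]$, for a known $b>0$.

These are the assumptions of Acerenza's Theorem 1, with $V$ normalized and the instrument values listed in their known order.

**Object of interest.** Let $\Theta$ be the set of triples $(p,m_0,m_1)$ generated by models that satisfy Assumptions 1–3, have misreporting rate $\alpha$, and reproduce the law of $(Y,D^*,Z)$. The sharp identified set for $MTE(v^*)$ is

$$\Theta(v^*)=\{m_1(v^*)-m_0(v^*):(p,m_0,m_1)\in\Theta\}.$$

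For a finite measure $N$ on $\mathbb R$, write $|N|$ for its mass and $\mu(N)=\int y\,dN$. For $B\subseteq[0,1]$, write $|B|$ for its Lebesgue measure.

### Identification breakdown

The data determine the measures

$$P_k^t=P(Y\in\cdot\,,\,D^*=t\mid Z=z_k),\qquad t=0,1,$$

and the reported participation rates $q_k=|P_k^1|$.

Put $p_{-1}=0$ and $p_{K+1}=1$. For $j=0,\dots,K+1$, the *cell* $I_j=(p_{j-1},p_j]$ has length $\ell_j$. The vectors $p$ and $\ell$ determine each other. Define

$$N_j^{d,t}=P\big(Y_d\in\cdot\,,\ V\in I_j,\ \varepsilon=|d-t|\big).$$

This is the distribution of $Y_d$ for the people in cell $j$ who would report $t$ under treatment $d$. Assumption 1 gives

$$P_k^t=\sum_{j\le k}N_j^{1,t}+\sum_{j>k}N_j^{0,t}. \tag{2}$$

Conversely, any latent law satisfying (2) reproduces the data when $Z$ is drawn independently.

Call $(j,d)$ *observed* if it appears in (2). The only unobserved pairs are $(0,0)$ and $(K+1,1)$. For these, any continuous $J$-valued $m_d$ can be generated: let $Y_d$ take the nearest values of $\mathcal Y$ below and above $m_d(V)$, with the appropriate probabilities.

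To state the existing bounds, fix $i<k$ with $q_k>q_i$ and set

$$\Delta=E[Y\mid Z=z_k]-E[Y\mid Z=z_i],\qquad \Delta_l=q_k-q_i,\qquad \Delta_u=\min\{1,\,2\alpha+\Delta_l,\,2(1-\alpha)-\Delta_l\},$$

$$p_l=|q_i-\alpha|,\qquad p_u=1-|1-\alpha-q_k|,\qquad W=2b\int_{p_l}^{p_u}|v-v^*|\,dv .$$

Acerenza's argument yields

$$\min\Big\{\frac{\Delta-W}{\Delta_l},\frac{\Delta-W}{\Delta_u}\Big\}\le MTE(v^*)\le\max\Big\{\frac{\Delta+W}{\Delta_l},\frac{\Delta+W}{\Delta_u}\Big\}. \tag{3}$$

For $|\Delta|\ge W$, these are the first two cases of his theorem. For $|\Delta|<W$, the arXiv version interchanges the minimum and the maximum, and the resulting interval can exclude the true value. All comparisons below are with the valid form (3).

**Example 1.** Take $p=(0.2,0.4)$, $\varepsilon=1\{V>0.9\}$ and $b=1/2$. Let the outcomes be binary, with $m_1(v)=\frac12+\frac12(v-0.3)$ and $m_0=1-m_1$. Then $\alpha=0.1$, $q=(0.3,0.5)$ and $\Delta=0$.

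At $v^*=0.9$ we have $W=0.2$ and $MTE(v^*)=0.6$. The printed third case gives $[-0.5,0.5]$, and (3) gives $[-1,1]$. Theorem 3 below gives $[-0.6,0.6]$.

## 3 Identification results

Apart from Lemma 1, each result in this section is stated after the argument that proves it.

Let $N$ be a finite measure with a first moment, and let $Q_N$ be its quantile function on $(0,|N|)$. For $0\le w\le|N|$, its upper trimmed sum has three standard expressions:

$$\Gamma_N(w)=\int_{|N|-w}^{|N|}Q_N=\max_{0\le N'\le N,\ |N'|=w}\mu(N')=\inf_{c\in\mathbb R}\Big\{wc+\int(y-c)^+dN\Big\}.$$

The next lemma is proved in Appendix A. With a single pair $(\lambda_e,N_e)$, it is a form of the theorem of Strassen (1965).

**Lemma 1.** *Let $(\Omega,\lambda)$ be a bounded interval with Lebesgue measure, or a finite set with counting measure. For $e=0,1$, let $\lambda_e\le\lambda$ be a measure on $\Omega$, and let $N_e$ be a measure on $\mathbb R$ with a first moment and mass $\lambda_e(\Omega)$. For $m\in L^1(\lambda)$, the following are equivalent.*

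1. *There are measures $\gamma_e$ on $\Omega\times\mathbb R$, with marginals $\lambda_e$ and $N_e$, such that $\int_Bm\,d\lambda=\sum_e\int_{B\times\mathbb R}y\,d\gamma_e$ for all Borel $B$.*
2. *$\int_Bm\,d\lambda\le\sum_e\Gamma_{N_e}(\lambda_e(B))$ for all Borel $B$, with equality for $B=\Omega$.*

### Identification without misreporting

If $\alpha=0$, then $p_k=q_k$. Equation (2) identifies the distribution of $Y_d$ on cell $j$ for every observed pair:

$$\nu_j^1=P_j^1-P_{j-1}^1,\qquad \nu_j^0=P_{j-1}^0-P_j^0,$$

where $P_{-1}^1=P_{K+1}^0=0$. Suppose these measures are nonnegative with positive mass, as the model requires. We can always take $Y_0$ and $Y_1$ independent given $V$, so each $m_d$ can be studied separately.

Let $T=\{0,p_0,\dots,p_K,1,v^*\}$. Fix $d$ and a $b$-Lipschitz function $x:T\to J$. Every $b$-Lipschitz extension of $x$ lies between the envelopes of McShane (1934),

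$$L(v)=\max_{a\in T}\{x(a)-b|v-a|\},\qquad U(v)=\min_{a\in T}\{x(a)+b|v-a|\}.$$

If some extension is compatible with the data, Jensen's inequality gives

$$\int_{I_j}(L-c)^+\le\int(y-c)^+d\nu_j^d,\qquad \int_{I_j}(c-U)^+\le\int(c-y)^+d\nu_j^d \tag{4}$$

for all $c\in\mathbb R$ and all $j$ with $(j,d)$ observed.

Conversely, suppose (4) holds. Letting $c\to-\infty$ in the first inequality and $c\to\infty$ in the second gives $\int_{I_j}L\le\mu(\nu_j^d)\le\int_{I_j}U$. Hence there is a constant $c_j$ such that $m=\operatorname{median}(L,c_j,U)$ has integral $\mu(\nu_j^d)$ over $I_j$.

For $c\ge c_j$ we have $(m-c)^+=(L-c)^+$. For $c\le c_j$ we have $(c-m)^+=(c-U)^+$. Since the means agree, (4) implies $\int_{I_j}(m-c)^+\le\int(y-c)^+d\nu_j^d$ for every $c$. Therefore, for $B\subseteq I_j$,

$$\int_Bm\le\inf_c\Big\{|B|c+\int(y-c)^+d\nu_j^d\Big\}=\Gamma_{\nu_j^d}(|B|).$$

By Lemma 1, $m$ is the conditional mean of a coupling of $V$ with $\nu_j^d$ on $I_j$. On the unobserved cell, interpolate $x$ linearly. The pieces are $b$-Lipschitz, and they join because $L=U=x$ on $T$. Finally, (4) is a convex restriction on $x$, since $L$ is convex in $x$ and $U$ is concave. This proves the following.

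**Proposition 1.** *If $\alpha=0$, then $\Theta(v^*)$ is the interval of values $x_1(v^*)-x_0(v^*)$, where each $x_d:T\to J$ is $b$-Lipschitz and satisfies (4).*

### Identification of the MTE with misreporting

*Propensity scores and outcome distributions within cells*

For $k=1,\dots,K$, let $P_k^t-P_{k-1}^t=G_k^t-H_k^t$ be the decomposition into positive and negative parts. Define

$$\tau_k^t=|G_k^t|+|H_k^t|,\qquad R^t=P_0^t-\sum_{k=1}^KH_k^t .$$

Put $q_{-1}=\alpha$, $q_{K+1}=1-\alpha$ and $\delta_j=q_j-q_{j-1}$. For the two end cells, set $G_j^t=H_j^t=0$ and

$$\tau_0^0=-\tau_0^1=\delta_0,\qquad \tau_{K+1}^1=-\tau_{K+1}^0=\delta_{K+1}.$$

All these quantities are known. Now let

$$\tau_j=\max_t\tau_j^t,\qquad w_j^t=\frac{\ell_j-\tau_j^t}{2},\qquad \alpha_j=\frac{\ell_j-\delta_j}{2},$$

$$\mathcal L=\Big\{\ell:\ \ell_j\ge\tau_j\text{ and }\ell_j>0\text{ for all }j,\ \sum_j\ell_j=1\Big\}.$$

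A *split* for $\ell$ is a family of nonnegative measures $r_j^t$ with $\sum_jr_j^t=R^t$ and $|r_j^t|=w_j^t$. We claim that the possible distributions for the observed pairs are exactly

$$N_j^{1,t}=G_j^t+r_j^t,\qquad N_j^{0,t}=H_j^t+r_j^t, \tag{5}$$

where $r$ is a split.

Start with a model that generates the data. Differencing (2) gives $N_k^{1,t}-N_k^{0,t}=G_k^t-H_k^t$. So (5) holds for $1\le k\le K$, with $r_k^t=N_k^{1,t}\wedge N_k^{0,t}$. These two measures correspond to opposite values of $\varepsilon$, so their masses add up to $\ell_k$. Hence $|r_k^t|=w_k^t$.

Set $r_0^t=N_0^{1,t}$ and $r_{K+1}^t=N_{K+1}^{0,t}$. Equation (2) at $k=0$ gives $\sum_jr_j^t=R^t$. Taking masses in (2) gives

$$q_0=\alpha+|r_0^1|-|r_0^0|,\qquad q_K=1-\alpha+|r_{K+1}^1|-|r_{K+1}^0|.$$

In each end cell $|r_j^0|+|r_j^1|=\ell_j$, so $|r_j^t|=w_j^t$ there too.

For the converse, start with a split and define $N$ by (5). The right side of (2) is then

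$$R^t+\sum_{j\le k}G_j^t+\sum_{j>k}H_j^t=P_0^t+\sum_{j\le k}(G_j^t-H_j^t)=P_k^t.$$

Since $|G_k^1|-|H_k^1|=\delta_k=|H_k^0|-|G_k^0|$ for $1\le k\le K$, and by the definition of $\tau_j^t$ in the end cells, every observed pair satisfies

$$|N_j^{d,1-d}|=\alpha_j,\qquad |N_j^{d,d}|=\ell_j-\alpha_j. \tag{6}$$

Also $\sum_j\alpha_j=\alpha$. On $I_j$, draw $\varepsilon=1$ with probability $\alpha_j/\ell_j$, and then draw each $Y_d$ from the corresponding normalized measure in (5). This model generates the data.

Finally, a split can exist only if $R^t\ge0$ and $\ell_j\ge\tau_j$. These conditions are sufficient. Indeed, the definitions give

$$\sum_jw_j^t=\tfrac12\Big(|P_0^t|+|P_K^t|-\sum_{k=1}^K\tau_k^t\Big)=|R^t|,$$

so $R^t$ can be divided in proportion to the $w_j^t$. We have shown the following.

**Lemma 2.** *Under Assumptions 1 and 2, the sharp identified set for $\ell$ is $\mathcal L$ if $R^0,R^1\ge0$, and is empty otherwise. Given $\ell$, the possible distributions for the observed pairs are exactly those in (5).*

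For $K=1$, maximizing the upper limit $1-\tau_0-\tau_2$ of $\ell_1$ over $\alpha$ gives $\min\{q_0+q_1,\,2-q_0-q_1\}$. Together with $\ell_1\ge\tau_1$, this recovers the complier share bounds of Ban, Kédagni and Acerenza (2026).

From now on, suppose $R^0,R^1\ge0$. Call $(p,m_0,m_1)$ *admissible* if $\ell\in\mathcal L$ and each $m_d:[0,1]\to J$ is $b$-Lipschitz.

*Arbitrary outcomes*

Fix an admissible triple and a split. Say that cell $j$ is *realizable* if there is a measure for $(V,\varepsilon,Y_0,Y_1)$ on $I_j\times\{0,1\}\times\mathcal Y^2$ such that:

- the marginal of $V$ is Lebesgue measure;
- $E[Y_d\mid V]=m_d(V)$ for both $d$;
- $(Y_d,\varepsilon)$ has the distribution (5) whenever $(j,d)$ is observed.

By Lemma 2, the triple is in $\Theta$ if and only if some split makes every cell realizable.

Suppose cell $j$ is realizable, and let $\pi(v)=P(\varepsilon=1\mid V=v)$. By (6), $\int_{I_j}\pi=\alpha_j$. Apply Lemma 1 with $d\lambda_0=(1-\pi)\,dv$ and $d\lambda_1=\pi\,dv$. For every observed $(j,d)$ and every Borel $B\subseteq I_j$, it gives

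$$\int_Bm_d\ \le\ \Gamma_{N_j^{d,d}}\Big(\int_B(1-\pi)\Big)+\Gamma_{N_j^{d,1-d}}\Big(\int_B\pi\Big),\quad\text{with equality for }B=I_j. \tag{7}$$

Conversely, suppose that $\pi:I_j\to[0,1]$ has integral $\alpha_j$ and satisfies (7). Draw $\varepsilon=1$ with probability $\pi(V)$. For each observed $(j,d)$, Lemma 1 provides a conditional law of $Y_d$ given $(V,\varepsilon)$ that has the required mean and distribution. Treat an unobserved pair as in Section 2, and take $Y_0$ and $Y_1$ independent given $(V,\varepsilon)$. This realizes the cell and proves the general characterization.

**Theorem 1.** *A triple $(p,m_0,m_1)$ belongs to $\Theta$ if and only if it is admissible and there exist a split and a measurable $\pi:[0,1]\to[0,1]$ such that $\int_{I_j}\pi=\alpha_j$ for every $j$ and (7) holds for every observed pair.*

**Remark 1.** The same function $\pi$ must serve both values of $d$. This links $m_0$ and $m_1$ even after the split is fixed. Applying a convex order condition separately to each potential outcome would miss the link.

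**Remark 2.** Any further restriction on $(m_0,m_1)$, such as monotonicity in $v$, is imposed sharply by intersecting it with $\Theta$. If $\alpha$ is only known to lie in a set, take the union of the sets $\Theta$ over it.

*Continuous outcomes*

We now eliminate the split and $\pi$. With $s_j=\mu(r_j^0+r_j^1)$, the equalities in (7) are

$$\int_{I_j}m_1=\mu(G_j^0+G_j^1)+s_j\quad(j\le K),\qquad \int_{I_j}m_0=\mu(H_j^0+H_j^1)+s_j\quad(j\ge1). \tag{8}$$

A split is a pair of couplings, one for each $t$, between the weights $(w_j^t)_j$ and the measure $R^t$. Apply Lemma 1 with $\Omega=\{0,\dots,K+1\}$. It shows that a vector $s$ comes from a split if and only if

$$\sum_{j\in S}s_j\le\sum_{t=0,1}\Gamma_{R^t}\Big(\sum_{j\in S}w_j^t\Big)\quad\text{for all }S\subseteq\Omega,\text{ with equality for }S=\Omega. \tag{9}$$

Thus (8) and (9) are necessary for every outcome distribution. We show that they are sufficient under the following observable condition:

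$$\text{every }P_k^t\text{ has a Lebesgue density bounded by }f_t>0,\qquad b\,(f_0+f_1)\le1. \tag{10}$$

Take a split that generates $s$, and let $\pi=\alpha_j/\ell_j$ on $I_j$. Write $C_N(u)=\Gamma_N(u|N|)-u\,\mu(N)$. For $|B|=u\ell_j$, inequality (7) becomes

$$\int_Bm_d-u\int_{I_j}m_d\le\sum_tC_{N_j^{d,t}}(u). \tag{11}$$

We bound both sides by comparing the slopes of quantile functions, as in the theory of the dispersive order (Shaked and Shanthikumar, 2007). For any integrable $Q$ on $(0,n)$,

$$\int_{(1-u)n}^nQ-u\int_0^nQ=\frac1n\int_{(1-u)n}^n\int_0^{(1-u)n}\big(Q(x)-Q(x')\big)\,dx'\,dx .$$

When $Q(x)=x$, this equals $n^2u(1-u)/2$.

The increasing rearrangement of $m_d$ on $I_j$ is $b$-Lipschitz. This is because, for any $y<y'$ in the range of $m_d$ on $I_j$, the set $\{v\in I_j:y<m_d(v)<y'\}$ has measure at least $(y'-y)/b$. Hence the left side of (11) is at most $b\ell_j^2u(1-u)/2$.

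By (2), $N_j^{d,t}$ has density at most $f_t$, so its quantile function increases at rate at least $1/f_t$. The right side of (11) is therefore at least

$$\frac{u(1-u)}2\sum_t\frac{|N_j^{d,t}|^2}{f_t}\ \ge\ \frac{u(1-u)}2\cdot\frac{\ell_j^2}{f_0+f_1}\ \ge\ \frac{b\ell_j^2\,u(1-u)}2 .$$

The first step is the Cauchy–Schwarz inequality, and the second is (10). This proves (11).

*Binary outcomes*

Let $\mathcal Y=\{0,1\}$. A split is now a list of numbers $s_j^t=r_j^t\{1\}$ with

$$0\le s_j^t\le w_j^t,\qquad \sum_js_j^t=R^t\{1\},\qquad s_j=s_j^0+s_j^1. \tag{12}$$

An end cell is realizable as soon as (8) holds. Draw the outcomes as Bernoulli variables with means $m_d(V)$, and then draw $\varepsilon$ from its prescribed law given the one observed potential outcome.

For $1\le k\le K$, the mass of $\{\varepsilon=e\}$ in cell $k$ is $\beta_k^e$, and the mass of $\{Y_d=1,\varepsilon=e\}$ is $n_k^{d,e}$, where

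$$\beta_k^1=\alpha_k,\qquad\beta_k^0=\ell_k-\alpha_k,\qquad n_k^{1,e}=G_k^{1-e}\{1\}+s_k^{1-e},\qquad n_k^{0,e}=H_k^e\{1\}+s_k^e .$$

Consider a measure on $\{0,1\}^2$ with total mass $\beta$ and marginal success masses $n^0,n^1$. It is determined by the mass of $\{Y_0\ne Y_1\}$. By the Fréchet bounds, that mass can be any number between $|n^1-n^0|$ and $\beta-|n^1+n^0-\beta|$.

Apply this fact first given $V$ and then given $\varepsilon$. The possible masses of $\{Y_0\ne Y_1\}$ in cell $k$ form, respectively, the nonempty intervals

$$\Big[\int_{I_k}|m_1-m_0|,\ \ \ell_k-\int_{I_k}|m_1+m_0-1|\Big]$$

and

$$\Big[\sum_e|n_k^{1,e}-n_k^{0,e}|,\ \ \ell_k-\sum_e|n_k^{1,e}+n_k^{0,e}-\beta_k^e|\Big].$$

Realizability requires them to intersect, which means

$$\begin{aligned}\int_{I_k}|m_1-m_0|+\sum_e|n_k^{1,e}+n_k^{0,e}-\beta_k^e|&\le\ell_k,\\ \int_{I_k}|m_1+m_0-1|+\sum_e|n_k^{1,e}-n_k^{0,e}|&\le\ell_k.\end{aligned} \tag{13}$$

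Conversely, a common point of the two intervals gives one measure for $(V,Y_0,Y_1)$ and another for $(\varepsilon,Y_0,Y_1)$. By (8), they have the same $(Y_0,Y_1)$ marginal. Joining them, with $V$ and $\varepsilon$ independent given $(Y_0,Y_1)$, realizes the cell.

The two arguments give the explicit characterization.

**Theorem 2.** *Let $(p,m_0,m_1)$ be admissible.*

1. *Under (10), it belongs to $\Theta$ if and only if (8) and (9) hold for some $s$, which (8) then determines.*
2. *If $\mathcal Y=\{0,1\}$, it belongs to $\Theta$ if and only if there are numbers $s_j^t$ satisfying (8), (12) and, for $k=1,\dots,K$, (13).*

**Remark 3.** The constant $1$ in (10) cannot be increased. Take $\mathcal Y=\mathbb R$, $\alpha=0$, $p=(1/3,2/3)$ and $c>1$. Given $V\in I_1$, let $Y_1$ be uniform on $[-b/(6c),b/(6c)]$. Let all other conditional outcome laws be uniform on $[-M,M]$. Then we can take $b(f_0+f_1)=c+O(1/M)$.

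Now let $m_0=0$, and let $m_1$ equal $b(1/6-v)$ on $[0,1/3]$ and $b(v-1/2)$ afterwards. This triple is admissible and satisfies (8) and (9) with $s=0$. It is not in $\Theta$, because near $v=2/3$ the function $m_1$ exceeds the largest value of $Y_1$ in cell 1.

**Remark 4.** In his application, Acerenza also assumes that treatment cannot hurt, which we read as $Y_1\le Y_0$ almost surely. For binary outcomes, the sharp set under this assumption is obtained by replacing (13) with

$$m_1\le m_0\ \text{ on }[0,1],\qquad n_k^{1,e}\le n_k^{0,e}\ \text{ for all }k,e .$$

These conditions are clearly necessary. If they hold, the two intervals above share the left endpoint $\int_{I_k}(m_0-m_1)$, and the construction at that point has $Y_1\le Y_0$. In the end cells, use the monotone coupling given $V$.

*Pointwise bounds*

Conditions (8) and (9) can also be sufficient for binary outcomes. For a measure on $\{0,1\}$,

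$$C_N(u)=\min\{uN\{0\},(1-u)N\{1\}\}\ge u(1-u)\min_yN\{y\}.$$

So, by (5), inequality (11) holds in every interior cell provided that

$$2\sum_t\min_yG_k^t\{y\}\ge b\ell_k^2,\qquad 2\sum_t\min_yH_k^t\{y\}\ge b\ell_k^2,\qquad k=1,\dots,K. \tag{14}$$

Under (10) or (14), the data restrict an admissible $m_d$ only through its integrals over the cells.

Take two adjacent points of $T=\{0,p_0,\dots,p_K,1,v^*\}$ at distance $h$. Let $x,x'$ be the values of $m_d$ at these points, and let $X$ be its integral between them. Write $y_l,y_u$ for the endpoints of $J$, which may be infinite.

The smallest and largest $J$-valued Lipschitz interpolants are $\max(L,y_l)$ and $\min(U,y_u)$. Their convex combinations attain every intermediate integral. Integrating them shows that $(x,x',X)$ is feasible exactly when $x,x'\in J$, $|x-x'|\le bh$, and

$$\begin{aligned}(x-x')^2+\big((bh+x+x'-2y_u)^+\big)^2+2b\big(2X-h(x+x')\big)&\le b^2h^2,\\ (x-x')^2+\big((bh-x-x'+2y_l)^+\big)^2-2b\big(2X-h(x+x')\big)&\le b^2h^2.\end{aligned} \tag{15}$$

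These constraints are convex. For fixed $p$, conditions (8) and (9) are linear in the integrals.

**Corollary 1.** *Suppose that (10) holds, or that $\mathcal Y=\{0,1\}$ and (14) holds on $\mathcal L$. Then $\Theta(v^*)$ is a union over $\ell\in\mathcal L$ of intervals, some possibly empty. Each interval is the range of $m_1(v^*)-m_0(v^*)$ over a convex set in at most $4K+14$ real variables. The variables are the values of $m_0,m_1$ on $T$ and their integrals between adjacent points of $T$. The constraints are (8), (9) and the feasibility conditions just stated.*

The average treatment effect is linear in the same variables, so the same program gives its sharp set. Appendix B covers computation for binary outcomes when (14) fails.

*Closed-form bounds*

Fix $i<k$, and define $\Delta$ as in Section 2. Let

$$\underline p=\sum_{j\le i}\tau_j,\qquad \overline p=1-\sum_{j>k}\tau_j,\qquad \tau=\sum_{i<j\le k}\tau_j,$$

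and suppose $\tau>0$. By Lemma 2, $[p_i,p_k]$ is a subinterval of $[\underline p,\overline p]$ of length $h\ge\tau$. The $MTE$ is $2b$-Lipschitz and has integral $\Delta$ over this subinterval. Hence

$$|MTE(v^*)-\Delta/h|\le2bA,\qquad A=\frac1h\int_{p_i}^{p_k}|v-v^*|\,dv. \tag{16}$$

The bounds (3) treat the integral and the length $h$ separately. We optimize over them jointly.

For fixed $h$, $A$ increases with the distance from $v^*$ to the midpoint of the subinterval. It is therefore largest when the subinterval is at the end of $[\underline p,\overline p]$ farther from $v^*$. With $\rho=\max\{v^*-\underline p,\ \overline p-v^*\}$, its largest value is

$$g(h)=\rho-\frac h2+\frac{\big((h-\rho)^+\big)^2}{h}.$$

Let $F(h)=\Delta/h+2b\,g(h)$. Then $h^2F'(h)$ equals $-\Delta-bh^2$ for $h\le\rho$, and is strictly increasing for $h\ge\rho$. An interior maximum of $F$ can therefore occur only at $h=\sqrt{|\Delta|/b}$. The lower bound is handled by changing the sign of $\Delta$. So it is enough to check the three lengths in

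$$\mathcal H=\Big\{\tau,\ \ \overline p-\underline p,\ \ \operatorname{median}\big(\tau,\sqrt{|\Delta|/b},\ \overline p-\underline p\big)\Big\}.$$

To compare with (3), note that $\tau_j\ge|\delta_j|$. This gives $\underline p\ge p_l$, $\overline p\le p_u$ and $\tau\ge\Delta_l$. Also $p_u-p_l\le\Delta_u$. Thus $2bhA\le W$ and $\Delta_l\le h\le\Delta_u$, so each interval (16) lies inside (3).

For attainment, let $K=1$ and $\mathcal Y=\mathbb R$, and suppose $\delta_0,\delta_1,\delta_2$ are nonzero. Choose any cell lengths $\ell_j\ge|\delta_j|$ and any $\kappa\in[-1,1]$. On $I_j$, let $\varepsilon=1$ with probability $\alpha_j/\ell_j$. Set $Y_d=m_d(V)$, where

$$m_1(v)=-m_0(v)=\frac{\Delta}{2\ell_1}+b\kappa\big(A-|v-v^*|\big).$$

This model has the given $(\Delta,q_0,q_1,\alpha)$, and $MTE(v^*)=\Delta/\ell_1+2b\kappa A$. As $(\ell,\kappa)$ varies over its connected range, this value takes both extremes and everything between them.

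**Theorem 3.** *Under Assumptions 1–3, for every pair $i<k$ with $\tau>0$,*

$$\min_{h\in\mathcal H}\Big\{\frac\Delta h-2b\,g(h)\Big\}\ \le\ MTE(v^*)\ \le\ \max_{h\in\mathcal H}\Big\{\frac\Delta h+2b\,g(h)\Big\}. \tag{17}$$

*When $q_k>q_i$, this interval is contained in (3). Both statements remain true with $|\delta_j|$ in place of $\tau_j$, provided the resulting $\tau$ is positive.*

*If $K=1$, $\mathcal Y=\mathbb R$ and all $\delta_j\neq0$, the version with $|\delta_j|$ is exactly the set of values of $MTE(v^*)$ compatible with $(\Delta,q_0,q_1,\alpha,b)$.*

The sharp set can be much smaller than both (3) and (17).

**Example 2.** Suppose $0<4\alpha\le b$ and $4b\alpha<1$. Let $K=1$, $q_0=\frac12-\alpha$ and $q_1=\frac12+\alpha$, and suppose the binary outcome satisfies $Y=D^*$ in the data. At $v^*=1/2$, the bounds (3) are $[\frac12-2b\alpha,\ 1+4b\alpha]$, and (17) also contains $[\frac12,1]$. In contrast,

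$$\Theta(1/2)=\big[1-2\sqrt{b\alpha},\ 1\big].$$

To prove this, note that any compatible model has $Y_1=1-\varepsilon$ on $\{V\le p_1\}$ and $Y_0=\varepsilon$ on $\{V>p_0\}$. So $\pi$ equals $1-m_1$ on $[0,p_1]$ and $m_0$ on $[p_0,1]$, and is therefore $b$-Lipschitz. In particular $m_0+m_1=1$ on $I_1$, which illustrates the link described in Remark 1.

Since $|p_k-q_k|\le\alpha$, we have $p_0\le\frac12\le p_1$, and hence $MTE(\frac12)=1-2\pi(\frac12)$. The function $(\sqrt{b\alpha}-b|v-\frac12|)^+$ has integral $\alpha$ on $[0,1]$. Thus $\int\pi=\alpha$ forces $\pi(\frac12)\le\sqrt{b\alpha}$.

Conversely, let $\pi$ be any convex combination of that function and $4\alpha|v-\frac12|$. It is $b$-Lipschitz, has integral $\alpha$, and stays below $\frac12$. The equations $q_k=\alpha+\int_0^{p_k}(1-2\pi)$ then have solutions $0<p_0<p_1<1$. Setting $Y_1=1-\varepsilon$ and $Y_0=\varepsilon$ reproduces the data, and $\pi(\frac12)$ ranges over $[0,\sqrt{b\alpha}]$.

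For $b=1/4$ and $\alpha=0.04$, the earlier interval is $[0.48,1.04]$ and the sharp set is $[0.8,1]$.

## 4 Application: $MTE$ of SNAP on food insecurity

Acerenza (2024) studies the effect of the Supplemental Nutrition Assistance Program (SNAP) using the data of Kreider, Pepper, Gundersen and Jolliffe (2012). He reports $q_0=0.38$ and $q_1=0.49$, and the Wald ratio used in his appendix corresponds to $\Delta=-0.03$.

Table 1 evaluates (3) and (17) at these rounded values, with $\tau=0.11$. Neither the range of the outcome nor a sign restriction is imposed.

**Table 1.** *Bounds on $MTE(v^*)$ from the same moments*

| $\alpha$ | $b$ | $v^*$ | Earlier bounds (3) | Theorem 3 |
|---|---|---|---|---|
| 0.1 | 0.5 | 0.5 | $[-0.530,\,-0.006]$ | $[-0.438,\,-0.006]$ |
| 0.1 | 0.5 | 0.9 | $[-1.583,\ 1.038]$ | $[-0.838,\ 0.375]$ |
| 0.2 | 0.5 | 0.5 | $[-0.902,\ 0.357]$ | $[-0.538,\ 0.077]$ |
| 0.2 | 0.1 | 0.9 | $[-0.704,\ 0.158]$ | $[-0.406,\ 0.034]$ |

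In the last three rows the width falls by about half. The table ignores sampling error. The sharp set of Theorem 2 lies inside the last column, but computing it requires the joint frequencies of $(Y,D^*,Z)$, which we do not have.

## 5 Conclusions

We characterized the sharp identified set for the $MTE$ with a discrete instrument, a misreported treatment and Lipschitz responses. The characterization is explicit for binary outcomes and under the density bound (10). For other outcomes with $\alpha>0$, it remains an infinite-dimensional feasibility problem. Computation requires an outer search over the $K+1$ propensity scores, and we do not claim that this search is convex. Inference on the sharp set is left for future work.

## References

Acerenza, S. (2024). Partial identification of marginal treatment effects with discrete instruments and misreported treatment. *Oxford Bulletin of Economics and Statistics* 86. References here are to arXiv:2110.06285.

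Ban, K., D. Kédagni and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358, version of June 2026.

Brinch, C., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy* 125.

Han, S. and S. Yang (2024). A computational approach to identification of treatment effects for policy evaluation. *Journal of Econometrics* 240.

Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73.

Horowitz, J. and C. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Kim, W., K. Kwon, S. Kwon and S. Lee (2018). The identification power of smoothness assumptions in models with counterfactual outcomes. *Quantitative Economics* 9.

Kreider, B., J. Pepper, C. Gundersen and D. Jolliffe (2012). Identifying the effects of SNAP (food stamps) on child health outcomes when participation is endogenous and misreported. *Journal of the American Statistical Association* 107.

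Lee, D. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76.

Marx, P. (2024). Sharp bounds in the latent index selection model. *Journal of Econometrics* 238.

McShane, E. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society* 40.

Mogstad, M., A. Santos and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica* 86.

Possebom, V. (2021). Crime and mismeasured punishment: Marginal treatment effect with misclassification. Working paper.

Shaked, M. and J. G. Shanthikumar (2007). *Stochastic Orders*. Springer.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

Tan, J., J. Blanchet and V. Syrgkanis (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

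Tommasi, D. and L. Zhang (2024). Bounding program benefits when participation is misreported. *Journal of Econometrics* 238.

Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. *Quantitative Economics* 9.

## Appendix

### A Proof of Lemma 1

If statement 1 holds, then $\gamma_e(B\times\cdot)$ is a submeasure of $N_e$ with mass $\lambda_e(B)$. This gives statement 2.

Now assume statement 2. Let $\mathcal C\subset L^1(\lambda)$ be the set of functions that satisfy statement 1. Every pair of couplings defines one such function by the Radon–Nikodym theorem, so $\mathcal C$ is nonempty and convex.

We show that $\mathcal C$ is weakly compact. The couplings of $\lambda_e$ and $N_e$ form a compact set under weak convergence of measures. For bounded Borel $\varphi$, the map $\gamma\mapsto\int\varphi(\omega)\,y\,d\gamma$ is continuous on this set. To see this, truncate $y$, and then approximate $\varphi$ in $L^1(\lambda_e)$ by a bounded continuous function. Both errors are uniform in $\gamma$, because the marginals are fixed. So $\mathcal C$ is the continuous image of a compact set.

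Suppose $m\notin\mathcal C$. By separation, there is a bounded $\varphi$ with

$$\int\varphi\,m\,d\lambda>\sup_{m'\in\mathcal C}\int\varphi\,m'\,d\lambda .$$

All these functions have the same integral as $m$, so after adding a constant we may assume $\varphi\ge0$.

Choose $\gamma_e$ so that $\varphi(\omega)$ and $y$ are comonotone. That is, couple their quantile functions, and then draw $\omega$ from its conditional law under $\lambda_e$ given $\varphi(\omega)$. For every $c\ge0$,

$$\int_{\{\varphi>c\}\times\mathbb R}y\,d\gamma_e=\Gamma_{N_e}\big(\lambda_e\{\varphi>c\}\big).$$

Apply statement 2 with $B=\{\varphi>c\}$ and integrate over $c\ge0$. This gives

$$\int\varphi\,m\,d\lambda\le\sum_e\int\varphi(\omega)\,y\,d\gamma_e,$$

which contradicts the separation. ∎

### B Linear programs for binary outcomes

Let $\mathcal Y=\{0,1\}$, and suppose that $\Theta$ is nonempty and every $\tau_j$ is positive. For an integer $n$, discretize Theorem 2(2) as follows.

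- Restrict $p$ to increasing vectors on the grid $\{1/n,\dots,(n-1)/n\}$.
- Restrict each $m_d$ to $b$-Lipschitz, $[0,1]$-valued functions that are linear between grid points.
- Replace integrals by trapezoid sums.
- Allow each of $\ell_j\ge\tau_j$, (8), (12) and (13) to fail by at most $n^{-1/2}$.

For each $p$, the range of $m_1(v^*)-m_0(v^*)$ is found by two linear programs. Let $\Theta_n(v^*)$ be the union of these ranges.

**Proposition B.1.** *$\Theta_n(v^*)$ converges to $\Theta(v^*)$ in Hausdorff distance.*

*Proof.* Take a solution of the conditions in Theorem 2(2). Round $p$ to the grid, interpolate each $m_d$, and keep the numbers $s_j^t$. Each constraint and the objective change by $O(1/n)$, uniformly over solutions. For large $n$, every point of $\Theta(v^*)$ is therefore within $O(1/n)$ of $\Theta_n(v^*)$.

Conversely, take feasible points of the discretized problems along any sequence $n\to\infty$. By the Arzelà–Ascoli theorem, along a subsequence $p$ and the $s_j^t$ converge and the $m_d$ converge uniformly. The limit is admissible, since $\ell_j\ge\tau_j>0$, and it satisfies (8), (12) and (13) exactly. By Theorem 2, its value at $v^*$ lies in $\Theta(v^*)$. ∎
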